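# Limits of Stochastic Ratio Tracking for Step Length Selection with Fixed Batch Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

On smooth, strongly convex problems, stochastic gradient descent (SGD) converges at rate $O(1/k)$ without knowing the condition number $\kappa$, provided its step length is set from the exact variance ratio. We ask whether ratios measured on mini-batches can do the same. We consider every rule that sets a scalar step length from inner products and loss values computed within batches of a fixed size, with unlimited memory for these numbers. The noise is sub-Gaussian, and guarantees must be uniform in the dimension. We prove that no such rule attains $O(1/k)$ for every $\kappa$, however its constant depends on $\kappa$. We also determine the price of not knowing $\kappa$. Up to logarithms, the best worst-case ratio of the cumulative optimality gap over $K$ iterations to $\kappa$ is $K^{1/2}$ for rules that track progress and variance ratios, the same as for a fixed schedule. It is $K^{1/4}$ when loss values are also tracked, whether or not the optimal value is known.

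## 1 Introduction

We consider the minimization of an expected risk $F(w)=\mathbb E f(w;\xi)$ by the iteration

$$w_{k+1}=w_k-\alpha_k\nabla F_{S_k}(w_k),\qquad F_{S_k}=\frac1m\sum_{i\in S_k}f_i,\tag{1}$$

where $S_k$ indexes $m$ fresh independent samples. Sun and Xie [1] proposed the Stochastic Ratio Tracking (SRT) algorithm. It selects $\alpha_k$ from running means of a progress ratio and a variance ratio. With $g=\nabla F_{S_k}(w_k)$, these are

$$\hat\rho_k(\alpha)=\frac{F_{S_k}(w_k)-F_{S_k}(w_k-\alpha g)}{\alpha\|g\|^2},\qquad 
\hat M_{V,k}=\frac{\frac1m\sum_{i\in S_k}\|\nabla f_i(w_k)\|^2-\|g\|^2}{\|g\|^2}.$$

Each ratio is computed inside one batch, and only scalars are carried to the next. The analysis in [1] assumes that the variance ratio is estimated without error.

**Our Goals.** We want to know how much of the benefit of the exact ratio can be recovered from such measurements. A better estimator or a longer memory might repair any particular algorithm, so we study all ways of using the measurements at once.

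**Earlier Limits on Step Length Selection.** Nemirovski et al. [2] showed that a $1/k$ schedule converges very slowly when strong convexity is overestimated. Vaswani et al. [3] proved that stochastic line search can stall away from the minimizer. Crawshaw and Liu [4] gave nonconvex lower bounds for step lengths that depend only on the current gradient. Jastrzębski [5] showed that a terminating test at the current point cannot guarantee a relative variance bound. These results concern a schedule, a particular method, a rule without memory, or a single step. The lower bounds of Carmon and Hinder [6] cover all algorithms, but concern unknown distance and gradient scales.

The closest work in mechanism is by Pesme et al. [7]. They showed that Pflug's stationarity test needs about $\alpha^{-2}$ iterations to detect a change that takes $\alpha^{-1}$ iterations. We show that a similar quadratic loss affects a whole class of rules, and we compute its cost. Pflug's test compares different batches, so neither result contains the other. On the positive side, Zhuang et al. [8] learn step lengths from two gradients at the same point. Their bound on squared gradient norms corresponds to the entry $\kappa\sqrt K$ in the table of Section 3.

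**Contributions.** For a fixed batch size, sub-Gaussian noise and unrestricted dimension, we prove lower bounds for four nested classes of step length rules. The classes include SRT with the update (1), stochastic Armijo search [9], AdaGrad-Norm [10], plateau rules based on the training loss, and stochastic Polyak steps [11]. The bounds hold already for quadratics with additive noise. For each class we give a rule that matches them up to logarithmic factors.

## 2 Single-Batch Step Length Rules

Write $w^*$ for the minimizer and $G(w)=F(w)-F^*$ for the optimality gap. We normalize the smoothness constant and the noise level to one, so a rule may use both. Let $\mathcal P(\kappa)$ be the set of problems, in any finite dimension, such that:

- $F$ is $1$-smooth and $(1/\kappa)$-strongly convex, and $G(w_0)\le1$;
- each $f(\cdot;\xi)$ is continuously differentiable, and $\mathbb E\nabla f=\nabla F$;
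- $\mathbb E\exp(\|\nabla f(w;\xi)-\nabla F(w)\|^2)\le e$ for all $w$, and $\mathbb E\exp((f(w^*;\xi)-F^*)^2)\le e$.

We measure a rule by its cumulative gap

$$R_K(\kappa)=\sup_{\mathcal P(\kappa)}\ \sum_{k<K}\mathbb E\,G(w_k).$$

Any guarantee that holds at every iteration bounds this quantity.

### 2.1 Step Length Selection

**The Exact Variance Ratio.** Let $M_V(w)=\mathbb E\|\nabla f-\nabla F\|^2/\|\nabla F\|^2$ and $\alpha_k=1/(1+M_V(w_k))$, with $\alpha_k=0$ at the minimizer. By smoothness, a step lowers $F$ in expectation by at least $\frac12\|\nabla F\|^4/(\|\nabla F\|^2+1)$. Put $u_k=\mathbb E\,G(w_k)$. Since $\|\nabla F\|^2\ge2G/\kappa$, Jensen's inequality gives $u_{k+1}\le u_k-2u_k^2/(3\kappa^2)$. Hence

$$\mathbb E\,G(w_k)\le\frac{3\kappa^2}{2(k+1)}.\tag{2}$$

This is a scalar version of an observation of Balles and Hennig [12]. The rule does not use $\kappa$.

**Variance Ratio Estimates.** For $m\ge2$, the quantity

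$$U_k=\|g\|^2\Big(1-\frac{\hat M_{V,k}}{m-1}\Big)=\frac1{m(m-1)}\sum_{i\ne j}\nabla f_i(w_k)^T\nabla f_j(w_k)$$

is unbiased for $\|\nabla F(w_k)\|^2$. Its noise does not vanish near the solution. An average over $K$ batches therefore resolves $\|\nabla F\|^2$ only down to $K^{-1/2}$, while (2) operates at the scale $K^{-1}$. Our lower bound shows that no other use of the batches avoids this loss.

**Four Types of Rules.** Fix an integer $q\ge0$. A *single-batch rule* chooses $\alpha_k\ge0$ as a measurable function of everything it has observed, including the current batch. It may be randomized and may know $K$. Its type specifies what it observes.

- **Type 0** observes nothing.
- **Type 1** has the $m$ sample gradients evaluated at $w_k$ and at up to $q$ successive trial points. Each trial point is $w_k$ plus a linear combination of gradients already evaluated in this iteration. The rule observes all inner products among these gradients. It also observes $f_i(w_k+v)-f_i(w_k)$ for every $v$ in their span.
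- **Type 2** also observes the losses $f_i(w_k)$.
- **Type 3** also observes $F^*$, $\inf f_i$ and $\inf F_{S_k}$.

SRT, backtracking line search and AdaGrad-Norm are of type 1 with $q=0$. Plateau rules are of type 2, and stochastic Polyak steps are of type 3.

### 2.2 Specification of the Algorithm

The following algorithm starts from a guess $A$ for $\kappa$ and lengthens its steps when a test raises an alarm. Let $\ell=C_0\log K$, where $C_0$ is a large absolute constant. To *measure* at $w$ means to spend $n$ iterations there with step length zero. This yields the mean $\hat U(w)$ of the $U_k$, and the mean $\hat F(w)$ and sample variance $\hat v(w)$ of the batch losses.

> **Algorithm 1.** Set $\Gamma=\lceil A\ell\rceil$ and $n=2\Gamma$. Repeat the following round until $K$ iterations have been used.
>
> 1. Set $\alpha=\Gamma/n$ and $t=\ell^3(\alpha+n^{-1/2})$.
> 2. Take $n$ steps of length $\alpha$, and measure at the resulting point $w'$.
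> 3. Take $n$ more steps of length $\alpha$, and measure at the resulting point $w''$.
> 4. If the test raises an alarm, set $\Gamma\leftarrow2\Gamma$ and then $n\leftarrow\max\{n,2\Gamma\}$. Otherwise set $n\leftarrow2n$.

| Test | Alarm condition |
|---|---|
| 0 | never |
| 1 | $\hat U(w'')>t$ |
| 2 | $\hat F(w')-\hat F(w'')>t$, or $\hat v(w')+\hat v(w'')>nt^2$ |
| 3 | $\hat F(w'')-F^*>t$ |
| displacement | $\lVert w'-w''\rVert^2>\ell^3\Gamma\alpha$ |

With test $j$, the algorithm is a rule of type $j$ with $q=0$. The displacement test adds gradient vectors from different batches, so it is not a single-batch rule. It follows the idea of distance-based tests [7, 13], and we include it only for comparison.

## 3 Lower Bound and Convergence Results

The proofs are in the appendix. The notation $\tilde O$ hides absolute constants and fixed powers of $\log K$. Both theorems use the following quantities.

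| Type $j$ | Information | $\Phi_j$ |
|---|---|---|
| 0 | none | $K$ |
| 1 | ratios | $\kappa\sqrt K$ |
| 2 | ratios and losses | $\kappa\sqrt K/A$ |
| 3 | ratios, losses and optimal values | $\sqrt K$ |

**Lower Bound Theorem.** *Fix $m\ge1$ and $q\ge0$, and let $\kappa_0=2^{2q+3}$. There are $c,C>0$, depending only on $m$ and $q$, with the following property. If $1\le A\le\sqrt K$ and a rule of type $j$ satisfies $R_K(\kappa_0)\le A$, then*

$$R_K(\kappa)\ge c\,e^{-CA/\kappa}\,\Phi_j\qquad\text{for all }\kappa_0\le\kappa\le\sqrt K.$$

*This remains true if the problem classes are restricted to quadratics with additive gradient noise in dimension at most $CK^2$.*

**Convergence Theorem.** *Let $m\ge2$, $K\ge2$ and $1\le A\le\sqrt K$. On every problem in $\mathcal P(\kappa)$, Algorithm 1 with test $j$ satisfies*

$$\mathbb E\,G(w_k)\le\frac{\tilde O(\Psi)}{k+1}\quad(k<K),\qquad 
\Psi=\begin{cases}A,&\kappa\le A,\\ \Phi_j+\kappa,&\kappa>A.\end{cases}$$

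*In particular $R_K(\kappa)=\tilde O(\Psi)$. With the displacement test, the same holds with $\Phi_j$ replaced by $0$.*

For $A<\kappa\le\sqrt K$ we have $\Phi_j\ge\kappa$, and the exponential factor is bounded below. The two theorems therefore match up to logarithms. A rule that keeps its cumulative gap below $A$ on well-conditioned problems pays $\Phi_j$ once $\kappa$ exceeds $A$, and need not pay more.

**Corollary.** *Fix $m\ge2$ and $q\ge0$.*

*(a) As $K\to\infty$, up to logarithmic factors,*

$$\inf_{\text{rules of type }j}\ \sup_{\kappa\ge1}\frac{R_K(\kappa)}{\kappa}\ \asymp\ \begin{cases}K^{1/2},&j=0,1,\\K^{1/4},&j=2,3.\end{cases}$$

*(b) Suppose that a single-batch rule satisfies $\mathbb E\,G(w_k)\le a/(k+1)$ on $\mathcal P(\kappa_0)$ for all $k$, where $a\ge1$. Then $R_K(\kappa)=\Omega(K^{1/2-Ca/\kappa})$ for each fixed $\kappa\ge\kappa_0$. Hence no single-batch rule has a guarantee $a(\kappa)/(k+1)$ on every $\mathcal P(\kappa)$, whatever the function $a(\cdot)$.*

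Part (b) answers our question: the guarantee (2) of the exact ratio cannot be recovered from single-batch estimates. By part (a), tracking the ratios is no better than a fixed schedule for this worst-case criterion, while tracking losses halves the exponent. With the displacement test and $A=1$, the same supremum is $\tilde O(1)$. The obstacle is thus the information that the rule retains, and one stored vector removes it.

The lower bound has a definite scope. It uses fresh samples and a dimension that grows with $K$. It concerns scalar step lengths, so it does not cover momentum or coordinatewise scaling. It requires a fixed batch size, and growing batches can adapt to $\kappa$ [5]. It also concerns the whole sequence of iterates. If only the last iterate at a known horizon matters, exponentially decaying steps give $\tilde O(1/K)$ for fixed $\kappa$ [3].

## 4 Conclusions

Progress and variance ratios from batches of fixed size cannot supply the step length decay that the exact variance ratio provides. We have determined the resulting cost, up to logarithms, at four levels of information. We leave open whether the same exponents hold in a fixed dimension, and whether they persist when a rule may take inner products across a bounded number of consecutive batches.

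## Appendix

### A. Proof of the Lower Bound Theorem

We use Le Cam's two-point method, together with the standard device of placing noise in fresh orthogonal directions. Good performance on an easy problem forces short steps. A hard problem has a slowly converging coordinate that needs long steps, and we hide that coordinate in the noise of the observations. Constants in this section depend only on $m$ and $q$.

**Step 1: The two problems.** Let $B=2q+3$, $p=m+10$ and $D=(mK)^2$, and put $\lambda_b=2^{-b}$ for $0\le b\le B$. The variable $w$ consists of a scalar $y$ and blocks $(x_b,z_b)\in\mathbb R^{D+1}\times\mathbb R^p$. Let $\mathbf e_0,\dots,\mathbf e_D$ be the standard basis of $\mathbb R^{D+1}$, and define

$$f(w;\xi)=\sum_{b=0}^B\Big[\frac{\lambda_b}2\big(\|x_b\|^2+\|z_b\|^2\big)+\epsilon\sqrt{m(1+a_b)}\,\mathbf e_I^Tx_b+\zeta_b^Tz_b\Big]+\frac\mu2y^2+\omega+o.$$

Here $I$ is uniform on $\{1,\dots,D\}$, $\epsilon$ is a random sign, $a_b\sim\chi^2_p$, $\zeta_b$ is standard Gaussian in $\mathbb R^p$, and $\omega\sim N(0,1)$. All are independent. We start from $x_b=\mathbf e_0/\lambda_b$ and $z_b=0$.

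- The *easy problem* has $\mu=1$, $y_0=0$ and $o=0$.
- The *hard problem* has $\mu\in[1/\kappa,2/\kappa]$ and $\frac\mu2y_0^2=\Delta\le1$, both chosen below. The offset is $o=-\Delta$ for type 2 and $o=0$ otherwise.

Replacing $f(w)$ by $\nu^2f(w/\nu)$ and $w_0$ by $\nu w_0$ preserves the Hessian $H$. It multiplies gradients by $\nu$ and losses by $\nu^2$. For a small $\nu=\nu(m,q)$, this puts the easy problem in $\mathcal P(\kappa_0)$ and the hard problem in $\mathcal P(\kappa)$. We work in the unscaled units.

With probability at least $1/2$, the $mK$ sampled indices $I$ are distinct. We condition on a list of distinct indices. The formulas below show that the laws of the steps and gaps do not depend on the list.

**Step 2: What the rule observes.** Let $g_i=\nabla f_i(w_k)$. Since $\nabla f_i(w_k+v)=g_i+Hv$, a type 1 observation is determined by the matrices $(g_i^TH^ug_{i'})_{i,i'}$ with $0\le u\le2q+1$. Type 2 adds the losses. Type 3 needs only the further matrix with $u=-1$. Indeed, $F^*=0$ in both problems, $\inf f_i=f_i(w_k)-\frac12g_i^TH^{-1}g_i$, and the same formula holds for $F_{S_k}$.

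Let $Q_b$ be the Gram matrix of the components of the $g_i$ in block $b$. Put $\Delta_k=\frac\mu2y_k^2$, which is zero in the easy problem and $\Delta\prod_{l<k}(1-\mu\alpha_l)^2$ in the hard one. Then

$$(g_i^TH^ug_{i'})_{i,i'}=\sum_b\lambda_b^uQ_b+2\mu^{u+1}\Delta_k\mathbf 1\mathbf 1^T.\tag{3}$$

Consider one block, omit its index, and put $s_k=\lambda^2\|x_k\|^2$. The current vectors $\mathbf e_I$ are orthogonal to each other and to $x_k$. Therefore

$$s_0=1,\qquad s_{k+1}=(1-\lambda\alpha_k)^2s_k+\lambda^2\alpha_k^2\Big(1+\frac1m\sum_ia_i\Big).\tag{4}$$

Let $\bar\zeta$ be the batch mean of the $\zeta_i$. Let $P$ be the orthogonal projection onto a plane containing $z_k$ and $\bar\zeta$, chosen as a measurable function of these two vectors. Then

$$Q=s_k\mathbf 1\mathbf 1^T+m\operatorname{diag}(1+a_i)+\operatorname{Gram}(\lambda z_k+P\zeta_i)+W,\tag{5}$$

where $W=\operatorname{Gram}(\zeta_i-P\zeta_i)$. The Gaussian residuals $\zeta_i-\bar\zeta$ are independent of $\bar\zeta$. Hence $W$ is a Wishart matrix on $\mathbf 1^\perp$ with $p-2$ degrees of freedom, independent of the past and of $(P,(P\zeta_i)_i)$. For $m=1$ it is zero. The block contributes

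$$\frac{s_k}{2\lambda}+\frac\lambda2\|z_k\|^2+(P\zeta_i)^Tz_k\tag{6}$$

to the loss $f_i(w_k)$.

Let $Y_k$ collect $P$ and the $P\zeta_i$ from all blocks. Let $X_k$ collect all the $a_i$ and $W$, and for types 2 and 3 also the $\omega_i$. In the easy problem, (3)–(6) express all observations and steps as functions of the *record* $(Y_k,X_k)_k$ and the rule's random seed.

The vector $X_k$ is independent of $Y_k$ and the past, and has a fixed density $\pi$ on a Euclidean space. The factors of $\sqrt\pi$ are proportional to

$$a^{(m+8)/4}e^{-a/4},\qquad \det(W)^2e^{-\operatorname{tr}W/4},\qquad e^{-\omega^2/4},$$

with the determinant taken on $\mathbf 1^\perp$. Extended by zero outside its support, $\sqrt\pi$ is continuously differentiable with a square-integrable gradient. Consequently, for every shift $\Theta$,

$$\int\sqrt{\pi(x)\pi(x-\Theta)}\,dx\ge1-\tfrac12\|\Theta\|^2\|\nabla\sqrt\pi\|_2^2\ge1-C\|\Theta\|^2.\tag{7}$$

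**Step 3: Hiding the coordinate $y$.** Let $L_1,\dots,L_B$ be the Lagrange polynomials for the nodes $\lambda_1,\dots,\lambda_B$. Put $\beta_{k,0}=0$, and for $b\ge1$ put

$$\beta_{k,b}=2\mu\Delta_kL_b(\mu)\quad\text{(types 1, 2)},\qquad \beta_{k,b}=2\lambda_b\Delta_kL_b(\mu)\quad\text{(type 3)}.$$

Interpolation is exact up to degree $2q+2$. For every required $u$, the matrix (3) therefore equals $\sum_b\lambda_b^u(Q_b+\beta_{k,b}\mathbf 1\mathbf 1^T)$.

In each block define

$$h_0=0,\qquad h_{k+1}=(1-2\lambda\alpha_k)h_k+\lambda^2\alpha_k^2\beta_k,\qquad\theta_k=\beta_k-h_k.\tag{8}$$

In the hard problem, record the following shifted variables in place of $X_k$:

$$\tilde a_i=a_i+\theta_k,\qquad \tilde W=W-\theta_k(m\,\mathrm{Id}-\mathbf 1\mathbf 1^T),\qquad\tilde\omega_i=\omega_i+\Delta_k+o-\sum_b\frac{h_{k,b}}{2\lambda_b}.$$

Let $\tilde s_k$ solve (4) with $\tilde a_i$ in place of $a_i$. Subtracting the two recursions and using (8) gives $\tilde s_k=s_k+h_k$. Substituting the shifted variables into (5) then gives exactly $Q+\beta_k\mathbf 1\mathbf 1^T$. Substituting them into (6), summing over the blocks and adding $\tilde\omega_i$ gives the true loss in the hard problem.

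Thus the observations, and hence the steps, are the same functions of the record in both problems. The only difference is that the hard problem records $X_k+\Theta_k$, where the shift $\Theta_k$ is determined by $\alpha_0,\dots,\alpha_{k-1}$.

**Step 4: A small cumulative gap forces short steps.** Define

$$r_{0,b}=1,\qquad r_{k+1,b}=(1-\lambda_b\alpha_k)^2r_{k,b}+\lambda_b^2\alpha_k^2,\qquad Z_k=\sum_{l\le k}\sum_br_{l,b}.$$

These quantities depend only on the steps. By (4), $G(w_k)\ge\frac12\sum_br_{k,b}$. Let $\mathbb P_0$ be the conditional law in the easy problem, and put $\bar A=16A/\nu^2$. The hypothesis gives $\mathbb E_0Z_{K-1}\le4A/\nu^2$, so

$$\mathbb P_0(Z_{K-1}\le\bar A)\ge3/4.\tag{9}$$

We claim that

$$\sum_{l<k}\alpha_l^2\le Z_k,\qquad\sum_{l<k}\alpha_l\le2Z_k.\tag{10}$$

Write $r_l=r_{l,0}$. The first bound follows from $\alpha_l^2\le r_{l+1}$. For the second, put $v=r_l/(1+r_l)$ and complete the square:

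$$r_{l+1}=v+(1+r_l)(\alpha_l-v)^2.$$

Using $1-x\le-\log x$, we obtain

$$2|\alpha_l-v|\le r_{l+1}+\frac{(\alpha_l-v)^2}{r_{l+1}}\le r_{l+1}+\log\frac{r_{l+1}}v\le r_{l+1}+r_l+\log\frac{r_{l+1}}{r_l}.$$

Hence $\alpha_l\le\frac32r_l+\frac12r_{l+1}+\frac12\log(r_{l+1}/r_l)$. Summing, and using $\log r_k\le r_k$, proves (10).

**Step 5: The shifts are small.** Let the type be $j\ge1$. Put $\Lambda=e^{8\bar A/\kappa}$ and $\eta=\Lambda\Delta\sqrt K/\Phi_j$. Suppose that $Z_k\le\bar A$. By (10), for $l\le k$,

$$|\Delta_l-\Delta|\le(\Lambda-1)\Delta\le8\bar A\Lambda\Delta/\kappa.$$

In particular $\Delta_l\le\Lambda\Delta$. The factor $\sqrt K/\Phi_j$ equals $1/\kappa$, $A/\kappa$ and $1$ for $j=1,2,3$. In each case $|\beta_{l,b}|\le C\eta$. For types 2 and 3 we also have $|\Delta_l+o|\le C\eta$.

It remains to control (8), which can be unstable when steps are long. The choice $\lambda_{b-1}=2\lambda_b$ ensures that any such instability appears in the gap of block $b-1$. For $b\ge1$, the Cauchy–Schwarz inequality and (10) give

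$$h_{k,b}^2=\Big(\sum_{l<k}\lambda_b^2\alpha_l^2\beta_{l,b}\prod_{l<i<k}(1-\lambda_{b-1}\alpha_i)\Big)^2\le\Big(\sum_{l<k}\alpha_l^2\beta_{l,b}^2\Big)r_{k,b-1}\le C\eta^2\bar A\,r_{k,b-1}.$$

Also $h_{k,0}=0$. Since $A\le\sqrt K$, every sequence of steps satisfies

$$\sum_{k<K}\|\Theta_k\|^2\,\mathbb 1\{Z_k\le\bar A\}\le C\eta^2(K+\bar A^2)\le C\eta^2K.\tag{11}$$

Choose $\Delta=c_1\Phi_j/(\Lambda K)$ with a small constant $c_1\le1$. Then $\Delta\le1$, because $\kappa\le\sqrt K$, and the right side of (11) is $Cc_1^2$.

Let $\mathbb P_1$ be the conditional law of the record in the hard problem. Let $\mathbb P_1'$ be the law obtained by dropping the shifts once $Z_k>\bar A$. These two laws agree on subsets of $\{Z_{K-1}\le\bar A\}$.

By (7), the Hellinger affinity of the $k$th conditional laws under $\mathbb P_0$ and $\mathbb P_1'$ is at least $1-\delta_k$. Here $\delta_k$ is determined by the past, and $\sum_k\delta_k\le\delta:=Cc_1^2$ along every record. Backward induction shows that the conditional affinity of the records from time $k$ onward is at least $1-\delta+\sum_{l<k}\delta_l$. The full affinity is therefore at least $1-\delta$. For small $c_1$, the total variation distance between $\mathbb P_0$ and $\mathbb P_1'$ is at most $\sqrt{2\delta}\le1/4$.

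For type 0 we use the same formula for $\Delta$. The steps then have identical laws in the two problems.

**Step 6: The coordinate $y$ stays large.** A step close to $1/\mu$ would remove $y$, so we choose $\mu$ by averaging. Let $\log^-x=\max\{0,-\log x\}$. For $x\ge0$,

$$\int_1^2\log^-|1-ux|\,du\le32x,$$

because the integral is at most $4x$ when $x\le1/4$, and is always at most $2/x$.

Put $N(\mu)=\sum_{l<K-1}\log^-|1-\mu\alpha_l|$. On $\{Z_{K-1}\le\bar A\}$, its average over $\mu\in[1/\kappa,2/\kappa]$ is at most $64\bar A/\kappa$. The law $\mathbb P_0$ does not involve the $\mu$ of the hard problem. By (9), Markov's inequality and Fubini's theorem, we can therefore fix $\mu$ so that

$$\mathcal E=\{Z_{K-1}\le\bar A,\ N(\mu)\le256\bar A/\kappa\}$$

has $\mathbb P_0(\mathcal E)\ge1/2$. Step 5 gives $\mathbb P_1(\mathcal E)\ge1/4$.

On $\mathcal E$, we have $G(w_k)\ge\Delta_k\ge\Delta e^{-512\bar A/\kappa}$ for all $k<K$. Undoing the conditioning and the scaling,

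$$R_K(\kappa)\ge\frac{\nu^2}8K\Delta e^{-512\bar A/\kappa}=\frac{c_1\nu^2}8\,e^{-520\bar A/\kappa}\,\Phi_j.\qquad\blacksquare$$

### B. Proof of the Convergence Theorem

In this section $C$ denotes absolute constants that do not depend on $C_0$.

**Step 1: Runs with a constant step.** Let $0<\alpha\le1/2$ and $1\le n\le K$. Consider $n$ steps of length $\alpha$ from any point, relabeled $w_0$. We claim that, with probability at least $1-CKe^{-\ell}$,

$$G(w_n)\le\Big(1-\tfrac18\min\{1,\alpha n/\kappa\}\Big)G(w_0)+3\alpha\ell^2,\tag{12}$$

$$\sum_{k=1}^nG(w_k)\le\frac{\|w_0-w^*\|^2-\|w_n-w^*\|^2}{2\alpha}+2\kappa\ell+\alpha n\ell.\tag{13}$$

Let $e_k=\nabla F_{S_k}(w_k)-\nabla F(w_k)$. By convexity, its conditional law satisfies $\mathbb E\exp(\|e_k\|^2)\le e$. Since it is centered, this implies the standard bound $\mathbb E\exp(b^Te_k)\le\exp(\|b\|^2)$. Thus all $\|e_k\|^2\le\ell$ with probability at least $1-Ke^{1-\ell}$. For predictable vectors $b_k$ and fixed $\tau>0$, the exponential supermartingale gives, with probability at least $1-e^{-\ell}$,

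$$\sum_{k<n}\big(b_k^Te_k-\tau\|b_k\|^2\big)\le\ell/\tau.\tag{14}$$

Smoothness, strong convexity and Young's inequality give, for every $u$,

$$F(w_{k+1})-F(u)\le\frac{\|w_k-u\|^2-\|w_{k+1}-u\|^2}{2\alpha}-\frac{\|w_k-u\|^2}{2\kappa}+e_k^T(u-w_k)+\alpha\|e_k\|^2.\tag{15}$$

Summing with $u=w^*$, and using (14) with $\tau=1/(2\kappa)$, proves (13).

For (12) we use the moving comparison points of [14, 15]. Put $v_k=1/(n-k)$ for $-1\le k<n$. Fix $u_{-1}=u$, and let

$$b_k=v_{k-1}(u_{k-1}-w_k),\qquad u_k=w_k+b_k/v_k.$$

Apply (15) at $u_k$, drop the strong convexity term, multiply by $v_k$ and sum. Since $v_{k-1}^2/v_k=v_{k-1}-v_{k-1}^2$,

$$\sum_{k<n}v_k\big(F(w_{k+1})-F(u_k)\big)\le\frac{\|w_0-u\|^2}{2\alpha(n+1)}+\sum_{k<n}\Big(b_k^Te_k-\frac{\|b_k\|^2}{2\alpha}\Big)+\alpha\sum_{k<n}v_k\|e_k\|^2.$$

By (14), the last two terms total at most $3\alpha\ell^2$. Convexity gives

$$v_kF(u_k)\le v_{-1}F(u)+\sum_{l=0}^k(v_l-v_{l-1})F(w_l).$$

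Because $(n-l)(v_l-v_{l-1})=v_{l-1}$, the left side of the summed inequality is at least $F(w_n)-(nF(u)+F(w_0))/(n+1)$.

Now take $u=w_0+\theta(w^*-w_0)$ with $\theta=\frac12\min\{1,\alpha n/\kappa\}$. Then $G(u)\le(1-\theta)G(w_0)$ and $\|w_0-u\|^2\le2\kappa\theta^2G(w_0)$, which yields (12).

**Step 2: Measurements.** Put $\sigma=1+\|w-w^*\|$, so that $\sigma^2\le2+4\kappa G(w)$. Integrating the gradient noise from $w^*$ to $w$ and using convexity gives $\mathbb E\exp((F_S(w)-F(w))^2/\sigma^2)\le e$. The error of $U_k$ is centered and sub-exponential, with norm at most $C(1+\|\nabla F(w)\|)$. Hence a measurement of length $2\le n\le K$ satisfies, with probability at least $1-CKe^{-\ell}$,

$$\big|\hat U-\|\nabla F\|^2\big|\le C(1+\|\nabla F\|)\frac{\ell}{\sqrt n},\qquad|\hat F-F|\le C\sigma\sqrt{\ell/n},\qquad\hat v\le C\sigma^2\ell,\tag{16}$$

$$|\hat F-F|\le C\sqrt{\hat v\ell/n}+C\sigma\ell^{3/2}/n.\tag{17}$$

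The bounds (16) are the usual sub-exponential and sub-Gaussian estimates. For (17) we use [16, Theorem 4]. For $n$ i.i.d. variables in $[0,1]$ with sample variance $\hat v$, it bounds each one-sided deviation of the sample mean by

$$\sqrt{2\hat v\log(2/\delta)/n}+\frac{7\log(2/\delta)}{3(n-1)}$$

with probability at least $1-\delta$. Apply this to the batch losses clipped at $F\pm\sigma\sqrt\ell$. With probability at least $1-Ke^{1-\ell}$ no loss is clipped, and clipping changes the expectation by at most $C\sigma e^{-\ell/2}$.

The steps of Algorithm 1 are predictable, so we can take a union bound over starting times and lengths. For large $C_0$, with probability at least $1-K^{-4}$, the bounds (12), (13), (16) and (17) hold for all constant-step segments and all measurements. We work on this event.

Each completed round at least doubles $n\Gamma$, so at most $2\log_2K+1$ rounds begin. By (12), a round raises the gap by at most $6\alpha\ell^2$. Hence $G(w_k)\le\ell^3$ throughout.

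**Step 3: There is no alarm when $\Gamma\ge\kappa\ell$.** In such a round, each run contains at least $\lfloor\ell/2\rfloor$ consecutive segments of length $\lceil\kappa/\alpha\rceil$. Place the remainder first and iterate (12). Since $\alpha\ge1/K$ in a completed round,

$$G(w'),\,G(w'')\le(7/8)^{\lfloor\ell/2\rfloor}\ell^3+24\alpha\ell^2\le25\alpha\ell^2.\tag{18}$$

At both points, $\|\nabla F\|^2\le2G$ and $\sigma^2/n\le2/n+100\alpha^2\ell$. By (16), each of

$$\hat U(w''),\qquad \hat F(w')-\hat F(w''),\qquad \sqrt{(\hat v(w')+\hat v(w''))/n},\qquad \hat F(w'')-F^*$$

is at most $C\ell^2(\alpha+n^{-1/2})<t$. Also $\|w'-w''\|^2\le200\kappa\alpha\ell^2<\ell^3\Gamma\alpha$. No test raises an alarm. It follows that, in all rounds,

$$\Gamma\le\bar\Gamma:=\max\{\lceil A\ell\rceil,2\kappa\ell\}=\tilde O(\Psi).$$

**Step 4: A completed round without an alarm has $nG(w'')=\tilde O(\Psi)$.** If $\kappa\le A$, this follows from (18). Let $\kappa>A$. The bound $G\le\ell^3$ handles test 0 and the case $n\le\kappa$. In the remaining cases $n>\kappa$, $A\le\Gamma\le2\kappa\ell$ and $nt=\tilde O(\sqrt K+\Gamma)$.

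*Test 1.* By (16), $G(w'')\le\frac\kappa2\|\nabla F(w'')\|^2=\tilde O(\kappa t)$. This suffices when $\kappa\le\sqrt K$. For larger $\kappa$, use $nG\le K\ell^3$.

*Test 2.* Since $n>\kappa$, we have $\sigma/n=\tilde O(n^{-1/2})$ at both points. By (17), $F(w')-F(w'')\le\tilde O(t)$. Applying (12) to the second run bounds $G(w')$, and hence $G(w'')$, by $\tilde O((1+\kappa/\Gamma)t)$. Finally,

$$(1+\kappa/\Gamma)(\sqrt K+\Gamma)=\tilde O(\kappa\sqrt K/A+\kappa).$$

*Test 3.* By (16), $G(w'')\le t+C\sqrt{(1+\kappa G(w''))\ell/n}$. Solving gives $G(w'')=\tilde O(t+\kappa/n)$.

*Displacement test.* By (12), $G(w'')$ exceeds the average gap of the second run by at most $3\alpha\ell^2$. With $d=\|w'-w''\|$, inequality (13) gives

$$G(w'')\le\frac{d^2+2d\sqrt{2\kappa G(w'')}}{2\Gamma}+\frac{2\kappa\ell}n+4\alpha\ell^2.$$

Since $d^2\le\ell^3\Gamma\alpha$, we obtain $nG(w'')=\tilde O(\kappa+\Gamma)$.

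**Step 5: All iterates.** Let iteration $k$ belong to a round with parameter $n$. Then $k+1=\tilde O(n)$. If $n\le2\bar\Gamma$, the bound $G\le\ell^3$ suffices.

Otherwise, the value $n$ was reached after a round with parameter $n/2$ and no alarm. By Step 4, the gap at that time was $\tilde O(\Psi/n)$. Each of the $O(\log K)$ rounds since then has added at most $6\bar\Gamma\ell^2/n$. In both cases $(k+1)G(w_k)=\tilde O(\Psi)$.

It remains to treat the exceptional event. Taking $u=w_k$ in (15) shows that $G(w_k)\le1+\sum_{l<k}\|e_l\|^2$ always. This bound has $L^2$ norm $O(K)$. An event of probability at most $K^{-4}$ therefore contributes $O(1/K)$ to the expectation. $\blacksquare$

### C. Proof of the Corollary

(a) Take $A=K^{1/2}$ for types 0 and 1, and $A=K^{1/4}$ for types 2 and 3. The Convergence Theorem gives $\sup_\kappa R_K(\kappa)/\kappa=\tilde O(A)$.

Conversely, consider any rule and let $K\ge\kappa_0^4$. If $R_K(\kappa_0)>A$, the supremum exceeds $A/\kappa_0$. Otherwise the Lower Bound Theorem at $\kappa=A$ gives $R_K(A)/A\ge ce^{-C}A$.

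(b) Every single-batch rule is of type 3. For large $K$, apply the Lower Bound Theorem with $A=a(1+\log K)$. This gives the stated estimate. A guarantee $a(\kappa)/(k+1)$ would imply $R_K(\kappa)=O(\log K)$ for every fixed $\kappa$. That contradicts the estimate once $\kappa\ge\kappa_0$ and $\kappa>2Ca(\kappa_0)$. $\blacksquare$
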